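\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{o_{\mathbb{P}}}
\newcommand{\Op}{O_{\mathbb{P}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\opt}{\textnormal{opt}}
\newcommand{\ND}{\textnormal{ND}}
\newcommand{\dto}{\xrightarrow{\textnormal{d}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf A short proof for auxiliary variable adjustment under approximate neighborhood interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

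\begin{document}
\maketitle

\begin{abstract}
Regression adjustment can lose precision when the units of an experiment interfere through a network. Lu, Wang and Zhang (2024) avoid this loss by normalizing the regressors and minimizing a network variance estimator. Their main theorem says that the resulting estimator is asymptotically normal and optimal among linear adjustments, and its proof rests on the limit theory of $\psi$-dependent arrays. We give a short, self-contained proof. After each summand is conditioned on the treatments within half a bandwidth, the kernel of the variance estimator is an exact dependency graph. The bound that controls the variance estimator then gives asymptotic normality through one Taylor expansion. In particular, the three rate conditions previously imposed for the central limit theorem can be deleted. We use the dependence coefficient with an off-by-one index corrected, and show by an example that the theorem is false without this correction.
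\end{abstract}

\section{Introduction}\label{sec:intro}

Covariates are used in the analysis of randomized experiments to sharpen estimates of treatment effects. Without interference, a careless adjustment can increase the variance \citep{freedman}, and an interacted regression removes that danger \citep{lin}. On a network, effects are usually defined through exposure mappings \citep{aronow}, and the approximate neighborhood interference (ANI) model of \citet{leung} permits inference when the mapping is misspecified. \citet{gao} studied the classical regressions in this model, where they no longer guarantee a gain.

\citet{lwz}, henceforth LWZ, restored the guarantee. They allow auxiliary variables that depend on the assignment, decorrelate them from the inverse probability weights, and choose the coefficient that minimizes a heteroscedasticity and autocorrelation consistent (HAC) variance estimator. Their main result, Theorem~2, states that this estimator is asymptotically normal with the smallest variance in its class, and identifies the limit of its variance estimator. The probability theory behind it is imported from \citet{leung} and \citet{kms} in two parts, a central limit theorem and a consistency theorem for HAC estimators. Each part has its own radius, rate conditions and proof.

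In this paper, we obtain both parts from one calculation. First, we bound the variance of the HAC statistic directly, without centering the summands. Second, we replace each summand by its conditional expectation given the treatments within half a bandwidth. Summands that the HAC kernel does not connect become independent. The derivative of the characteristic function then consists of a HAC statistic, which has just been controlled, and a remainder that the Cauchy--Schwarz inequality bounds by the same sums. Finally, the adjustment only requires minimizing a quadratic polynomial whose coefficients are consistently estimated. We use no limit theorem for dependent data. Beyond elementary inequalities, the only tools are L\'evy's continuity theorem and Slutsky's lemma. The argument also proves Theorem~1 of LWZ, and several of their hypotheses turn out to be unnecessary.

One point in the statement needs repair. Following \citet{leung}, LWZ measure dependence at distance $s$ with neighborhoods of radius $\lfloor s/2\rfloor$, which overlap when $s$ is even. We use the radius $\lfloor (s-1)/2\rfloor$, as do \citet{zwl}. We show that with the printed radius both conclusions of the theorem can fail. We also show that our argument proves the printed statement whenever the covariance inequality on which LWZ rely is true for that radius.

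Section~\ref{sec:framework} gives the setting and reviews the existing proofs. Section~\ref{sec:limit} states the limit results, Section~\ref{sec:general} applies them to regression adjustment, and Section~\ref{sec:conclusion} concludes. The complete proof of the main theorem is in Sections~\ref{sec:A} and~\ref{sec:B} of the Supplementary Material, which follows the references.

\section{Framework, notation and literature review}\label{sec:framework}

\subsection{Framework}

There are $n$ units in a fixed undirected network. Let $\ell_{ij}$ be the path distance, with $\ell_{ij}=\infty$ between different components, and let $\cN(i,s)=\{j:\ell_{ij}\le s\}$. The binary treatments $D=(D_1,\dots,D_n)$ are independent and are the only source of randomness. Unit $i$ has an outcome $Y_i=Y_i(D)$, an exposure $T_i=T_i(D)$, and an auxiliary vector $G_i=G_i(D)\in\mathbb{R}^Q$ with $Q$ fixed. These functions may depend on $n$, on the network and on covariates.

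Fix two exposure values $t\ne t'$. For $u\in\{t,t'\}$ put
\[
\pi_i(u)=\prob(T_i=u),\qquad I_i(u)=\frac{\mathbf{1}(T_i=u)}{\pi_i(u)},\qquad w_i=I_i(t)-I_i(t').
\]
The effect on unit $i$ is $\tau_i=\E(w_iY_i)=\E(Y_i\mid T_i=t)-\E(Y_i\mid T_i=t')$, and the estimand is $\tau=n^{-1}\sum_i\tau_i$. The constants in the following assumptions do not depend on $n$ or $i$.

\begin{assumption}[Overlap and local exposures]\label{a:overlap}
For some $\underline{\pi}>0$, we have $\pi_i(t),\pi_i(t')\ge\underline{\pi}$. For some integer $K$, the exposure $T_i$ is a function of the treatments in $\cN(i,K)$.
\end{assumption}

\begin{assumption}[Boundedness]\label{a:bounded}
For some $c$, we have $|Y_i(d)|\le c$ and $\|G_i(d)\|_\infty\le c$ for all $d\in\{0,1\}^n$.
\end{assumption}

\begin{assumption}[ANI]\label{a:ani}
Let $D^{(i,s)}$ be obtained from $D$ by independently redrawing the treatments outside $\cN(i,s)$, and let $\theta_{n,s}=\max_i\E|Y_i(D)-Y_i(D^{(i,s)})|$. Then $\sup_n\theta_{n,s}\to0$ as $s\to\infty$, and $\E\|G_i(D)-G_i(D^{(i,s)})\|_\infty\le c\,\theta_{n,s}$.
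\end{assumption}

These are contained in Assumptions~1--4 and~10 of LWZ. With $\kappa=\max\{K,1\}$, we measure the dependence between two units by
\begin{equation}\label{eq:rho}
\rho_{ij}=\begin{cases}
1, & \ell_{ij}\le 2\kappa,\\
\theta_{n,\lfloor(\ell_{ij}-1)/2\rfloor}, & 2\kappa<\ell_{ij}<\infty,\\
0, & \ell_{ij}=\infty.
\end{cases}
\end{equation}
Given a bandwidth $b_n$, let $B_{ij}=\mathbf{1}(\ell_{ij}<b_n)$ and $\nu_i=|\cN(i,b_n)|$, so that $\sum_jB_{ij}\le\nu_i$.

\begin{assumption}[Bandwidth]\label{a:hac}
We have $b_n\to\infty$ and, for some $\epsilon\in(0,1)$,
\[
\textnormal{(i)}\ \sum_{i,j}\rho_{ij}^{1-\epsilon}=O(n),\qquad
\textnormal{(ii)}\ \sum_i\nu_i=o(n^{3/2}),\qquad
\textnormal{(iii)}\ \sum_{i,j}\rho_{ij}\nu_i\nu_j=o(n^2).
\]
\end{assumption}

Apart from the index in \eqref{eq:rho}, these are parts (i), (ii) and (iv) of Assumption~7 of LWZ, written as sums over units. The $\rho_{ij}$ are bounded, so taking $\epsilon<1$ loses nothing, and (i) implies $\sum_{i,j}\rho_{ij}=O(n)$. The condition $b_n\to\infty$ appears in Propositions~1 and~2 of LWZ and is implicit in their theorems.

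\subsection{Point estimators and variance estimators}

We treat the Horvitz--Thompson and H\'ajek estimators together. Set $h_i(u)=1$ for the former and $h_i(u)=I_i(u)$ for the latter, so that $\E h_i(u)=1$ in both cases. For any scalar array $Z_i=Z_i(D)$, define
\[
\mu_Z(u)=\frac1n\sum_i\E\{I_i(u)Z_i\},\qquad
\hat\mu_Z(u)=\frac{\sum_iI_i(u)Z_i}{\sum_ih_i(u)},\qquad
\hat\tau_Z=\hat\mu_Z(t)-\hat\mu_Z(t').
\]
Write $\tau_{Z,i}=\E(w_iZ_i)$ and $\tau_Z=n^{-1}\sum_i\tau_{Z,i}$. Let
\[
\xi_{Z,i}(u)=I_i(u)Z_i-h_i(u)\mu_Z(u),\qquad V_{Z,i}=\xi_{Z,i}(t)-\xi_{Z,i}(t'),
\]
and let $\hat V_{Z,i}$ be the same expression with $\hat\mu_Z$ in place of $\mu_Z$. Note that $\E V_{Z,i}=\tau_{Z,i}-\tau_Z$. The asymptotic variance, its HAC estimator and the bias term are
\begin{gather*}
\sigma_Z^2=\Var\Big(n^{-1/2}\sum_iV_{Z,i}\Big),\qquad
\hat\sigma_Z^2=\frac1n\sum_{i,j}B_{ij}\hat V_{Z,i}\hat V_{Z,j},\\
R_Z=\frac1n\sum_{i,j}B_{ij}(\tau_{Z,i}-\tau_Z)(\tau_{Z,j}-\tau_Z).
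\end{gather*}

Given normalized auxiliary variables $\phi(G_i)$, we write $\hat\tau(\beta)$, $\sigma^2(\beta)$, $\hat\sigma^2(\beta)$ and $R(\beta)$ for these quantities when $Z_i=Y_i-\phi(G_i)^\top\beta$, and we put $R=R(0)$. The network-dependent estimator of LWZ and their normalization are
\[
\hat\tau_{\ND}=\hat\tau(\hat\beta),\qquad
\hat\beta=\argmin_\beta\hat\sigma^2(\beta),\qquad
\phi_0(G_i)=G_i-\frac{\E(w_iG_i)}{\E w_i^2}\,w_i .
\]
An estimator may be given any value when a denominator vanishes or there is no unique minimizer. The proofs show that these events have probability tending to zero.

\subsection{Existing proofs}\label{sec:review}

LWZ use the coefficient $\tilde\theta_{n,s}$, equal to $1$ for $s\le2\kappa$ and to $\theta_{n,\lfloor s/2\rfloor}$ for $s>2\kappa$. In addition to the conditions above and nondegeneracy, they assume that $\sum_i\nu_i^2=o(n^2)$, that $R=O(1)$, and that for a second radius $m_n\to\infty$ and some $\epsilon>0$,
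\begin{equation}\label{eq:old}
\frac1{n^2}\sum_{s=0}^n|\mathcal{H}_n(s,m_n)|\,\tilde\theta_{n,s}^{1-\epsilon}\to0,\qquad
\frac1{n^{3/2}}\sum_i|\cN(i,m_n)|^2\to0,\qquad
n^{3/2}\tilde\theta_{n,m_n}^{1-\epsilon}\to0.
\end{equation}
Here $\mathcal{H}_n(s,m)$ consists of the quadruples $(i,j,k,l)$ with $\ell_{ik},\ell_{jl}\le m$ for which $\{i,k\}$ and $\{j,l\}$ are at distance $s$. Their proof asserts that the summands are $\psi$-dependent, and then applies the HAC theorem of \citet[Proposition~4.1]{kms}, arguments from the proof of \citet[Theorem~4]{leung}, and Leung's central limit theorem. The last of these is derived from \citet{kms} and is the origin of \eqref{eq:old}. Versions of \eqref{eq:old} are also assumed, alongside the HAC conditions, by \citet{gao} and in the recent extension of \citet{zwl}. \citet{chin} and \citet{jiang} prove central limit theorems by perturbing individual inputs, under conditions of a different kind.

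The individual devices that we use are known. Approximation by conditional expectations goes back to \citet{ibragimov} and \citet[Section~21]{billingsley}, and \citet{jenish} developed it for spatial data. The differential equation for the characteristic function is the form of the method of \citet{stein} found in \citet{tikhomirov} and \citet{bolthausen}. Our covariance inequality is a version of \citet[Proposition~2.3]{kms} and \citet[Theorem~1]{leung}, and those papers also analyze the HAC statistic through its moments. The linearization and the final minimization follow LWZ. What we add is the observation that, after truncation at half the bandwidth, the HAC conditions control every error term in the normal approximation. We have not seen this in earlier work.

\section{Asymptotic normality from variance estimation}\label{sec:limit}

Write $\E_{i,s}$ for conditional expectation given the treatments in $\cN(i,s)$. All the arrays that we meet belong to the following class.

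\begin{definition}\label{d:array}
A scalar array $U_i=U_i(D)$ is an \emph{ANI array} if there is a constant $C$ such that $|U_i|\le C$ and $\E|U_i-\E_{i,s}U_i|\le C\theta_{n,s}$ for all $n$, all $i$ and all integers $s\ge\kappa$.
\end{definition}

For such an array, put $\Xi(U)=n^{-1}\sum_{i,j}B_{ij}U_iU_j$ and $s_n^2=\Var(n^{-1/2}\sum_iU_i)$.

\begin{proposition}\label{p:limit}
Under Assumptions~\ref{a:overlap}--\ref{a:hac}, every ANI array satisfies the following.
\begin{enumerate}
\item[(i)] $s_n^2=O(1)$ and $\Xi(U)=s_n^2+\Xi(\E U)+\op(1)$.
\item[(ii)] If $\liminf_n s_n>0$, then $s_n^{-1}n^{-1/2}\sum_i(U_i-\E U_i)\dto N(0,1)$.
\end{enumerate}
\end{proposition}

Proposition~\ref{p:limit} replaces all the results that LWZ import. The next proposition transfers it to the estimators.

\begin{proposition}\label{p:linear}
Under Assumptions~\ref{a:overlap}--\ref{a:hac}, for every ANI array $Z$ and both choices of $h_i$,
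\[
n^{1/2}(\hat\tau_Z-\tau_Z)=n^{-1/2}\sum_i(V_{Z,i}-\E V_{Z,i})+\op(1)=\Op(1),\qquad
\hat\sigma_Z^2=\sigma_Z^2+R_Z+\op(1).
\]
Moreover, $V_Z$ is an ANI array and $\sigma_Z^2=O(1)$.
\end{proposition}

\section{Regression adjustment with auxiliary variables}\label{sec:general}

\subsection{Optimality of the network-dependent estimator}

Let $\tilde\beta$ minimize the quadratic polynomial $\sigma^2(\beta)+R(\beta)$. For $\phi=\phi_0$ we have $\E\{w_i\phi_0(G_i)\}=0$ for every $i$. Hence $R(\beta)=R$ for all $\beta$, and $\tilde\beta$ is the optimal coefficient $\tilde\beta^{\opt}=\argmin_\beta\sigma^2(\beta)$. Our last assumption is Assumption~11(i)--(ii) of LWZ.

\begin{assumption}[Nondegeneracy]\label{a:nondeg}
The smallest eigenvalue of the Hessian of $\sigma^2(\beta)+R(\beta)$ and the variance $\sigma^2(\tilde\beta)$ are bounded away from zero for large $n$.
\end{assumption}

\begin{theorem}\label{t:main}
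Under Assumptions~\ref{a:overlap}--\ref{a:nondeg} with $\phi=\phi_0$, both the Horvitz--Thompson and the H\'ajek version satisfy
\[
\textnormal{(i)}\ \ \frac{n^{1/2}(\hat\tau_{\ND}-\tau)}{\sigma(\tilde\beta^{\opt})}\dto N(0,1),\qquad
\textnormal{(ii)}\ \ \hat\sigma^2(\hat\beta)-\sigma^2(\tilde\beta^{\opt})-R=\op(1).
\]
\end{theorem}

These are the conclusions of Theorem~2 of LWZ. Their Assumptions~7(iii), 11(iii) and~12, which are the additional conditions listed in Section~\ref{sec:review}, are not needed. Like LWZ, we prove the result for a general normalization, since this takes no extra work.

\begin{theorem}\label{t:general}
Let Assumptions~\ref{a:overlap}--\ref{a:nondeg} hold. Suppose that the coordinates of $\phi(G_i)$ are ANI arrays, that $\sum_i\E\{w_i\phi(G_i)\}=0$, and that the polynomial $R(\beta)-R$ has bounded coefficients. Then
\[
\frac{n^{1/2}(\hat\tau_{\ND}-\tau)}{\sigma(\tilde\beta)}\dto N(0,1),\qquad
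\hat\sigma^2(\hat\beta)=\sigma^2(\tilde\beta)+R(\tilde\beta)+\op(1).
\]
\end{theorem}

Theorem~1 of LWZ concerns bounded covariates with $\sum_iX_i=0$. Its Fisher-type estimator is the case $\phi(G_i)=X_i$, whose unit-level effects vanish. Its Lin-type estimator is the case $\phi(G_i)=(X_i\mathbf{1}(T_i=t),X_i\mathbf{1}(T_i=t'))$. There the unit-level effects $(X_i,-X_i)$ sum to zero, and Assumption~9 of LWZ bounds the coefficients of $R(\beta)$. Theorem~\ref{t:general} therefore covers both.

\subsection{The index of the dependence coefficient}\label{sec:index}

By the \emph{printed hypotheses} we mean Assumptions~\ref{a:overlap}--\ref{a:nondeg} for $\phi=\phi_0$, with $\tilde\theta_{n,\ell_{ij}}$ in place of $\rho_{ij}$ for connected pairs, together with the additional conditions of Section~\ref{sec:review}. The two coefficients differ only at even distances, and only by one step of the index. The difference is immaterial when Assumption~\ref{a:hac} is checked through a geometric or polynomial bound on $\theta_{n,s}$, because one step changes such a bound by a constant factor. \citet{leung} gives geometric bounds for the linear-in-means and contagion models. In general the difference matters.

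\begin{proposition}\label{p:index}
\textnormal{(i)} There is a sequence of experiments that satisfies the printed hypotheses and for which both conclusions of Theorem~\ref{t:main} fail.

\textnormal{(ii)} Both conclusions hold under the printed hypotheses if the covariance inequalities \eqref{eq:cov} below are valid with $\tilde\theta$ in place of $\rho$ for the arrays $h_i(u)$, $\xi_{Z,i}(u)$ and $V_{Z,i}$, whenever $Z$ is a linear combination of $Y$ and $\phi_0(G)$ with bounded coefficients.
\end{proposition}

The inequalities in part (ii) are what LWZ take from \citet[Theorem~1]{leung} in their Lemmas~1 and~2. Our argument thus covers every case in which theirs applies. Proposition~\ref{p:index} plays no role in the proof of Theorems~\ref{t:main} and~\ref{t:general}.

\section{Conclusion}\label{sec:conclusion}

Under ANI, the conditions that control the HAC variance estimator already imply asymptotic normality. The optimality of network-dependent regression adjustment therefore follows from one covariance inequality, one truncation and one Taylor expansion.

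The proof uses independence of the treatments to obtain an exact dependency graph. Whether it adapts to completely randomized designs, or to a growing number of auxiliary variables, is not addressed here.

\newpage
\appendix
\centerline{\Large\bf SUPPLEMENTARY MATERIAL}
\bigskip

\noindent Section~\ref{sec:A} proves the two limit results, and Section~\ref{sec:B} deduces the theorems. Section~\ref{sec:C} concerns the printed index. Throughout, $C$ is a constant that may change from line to line and does not depend on $n$ or on the units.

\section{Proofs of Propositions~\ref{p:limit} and~\ref{p:linear}}\label{sec:A}

Constants and sums of ANI arrays are ANI arrays. Two further operations preserve the class. One is multiplication by a uniformly bounded function of the treatments in $\cN(i,\kappa)$, since such a factor passes through $\E_{i,s}$ for $s\ge\kappa$. The other is $U_i\mapsto\E_{i,r}U_i$ for any $r=r_n$, since $\E_{i,r}$ commutes with $\E_{i,s}$ and is a contraction in $L^1$ and $L^\infty$.

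\begin{lemma}\label{l:cov}
Under Assumption~\ref{a:ani}, every ANI array satisfies
\begin{equation}\label{eq:cov}
|\Cov(U_i,U_j)|\le C\rho_{ij},\qquad
|\Cov(U_iU_k,U_jU_l)|\le C(\rho_{ij}+\rho_{il}+\rho_{kj}+\rho_{kl}).
\end{equation}
\end{lemma}

\begin{proof}
For the second inequality, let $s$ be the smallest of $\ell_{ij},\ell_{il},\ell_{kj},\ell_{kl}$. If $s\le2\kappa$, boundedness suffices. Otherwise take an integer $q\ge\kappa$ with $2q<s$, and replace each of the four factors $U_a$ by $\E_{a,q}U_a$. All factors are bounded, so the covariance changes by at most $C\theta_{n,q}$. The two new products depend on disjoint sets of treatments, so their covariance is zero. Choose $q=\lfloor(s-1)/2\rfloor$ if $s$ is finite, and let $q\to\infty$ if not. The first inequality is the same argument with one factor on each side.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:limit}]
Let $r$ be the largest integer with $2r<b_n$, and take $n$ so large that $r\ge\kappa$. Put $\delta_n=\sup_{s\ge r}\theta_{n,s}$, which tends to zero by Assumption~\ref{a:ani}. By Assumption~\ref{a:hac}(i),
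\[
\eta_n:=\frac1n\sum_{i,j}\min\{\rho_{ij},\delta_n\}\le\frac{\delta_n^\epsilon}{n}\sum_{i,j}\rho_{ij}^{1-\epsilon}\to0 .
\]

\emph{Step 1: the HAC statistic.} Lemma~\ref{l:cov} gives $s_n^2\le Cn^{-1}\sum_{i,j}\rho_{ij}=O(1)$. If $B_{ij}=0$, then $\ell_{ij}>2r$ and so $\rho_{ij}\le\delta_n$. Hence
\[
|\E\,\Xi(U)-\Xi(\E U)-s_n^2|=\Big|\frac1n\sum_{i,j}(1-B_{ij})\Cov(U_i,U_j)\Big|\le C\eta_n\to0 .
\]
By Lemma~\ref{l:cov}, the symmetry of $B$ and Assumption~\ref{a:hac}(iii),
\begin{equation}\label{eq:var}
\Var\Xi(U)\le\frac{C}{n^2}\sum_{i,j,k,l}B_{ik}B_{jl}(\rho_{ij}+\rho_{il}+\rho_{kj}+\rho_{kl})
\le\frac{4C}{n^2}\sum_{i,j}\rho_{ij}\nu_i\nu_j\to0 .
\end{equation}
Chebyshev's inequality proves (i).

\emph{Step 2: truncation at half the bandwidth.} Write $U_i-\E U_i=W_i+\Delta_i$, where
\[
W_i=\E_{i,r}U_i-\E U_i,\qquad \Delta_i=U_i-\E_{i,r}U_i .
\]
Both are ANI arrays with mean zero. We have $|\E\Delta_i\Delta_j|\le C\rho_{ij}$ by Lemma~\ref{l:cov}, and also $|\E\Delta_i\Delta_j|\le C\,\E|\Delta_i|\le C\delta_n$. Therefore
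\begin{equation}\label{eq:trunc}
\E\Big(n^{-1/2}\sum_i\Delta_i\Big)^2\le C\eta_n\to0 .
\end{equation}
Let $S=n^{-1/2}\sum_iW_i$ and $v=\E S^2$. By \eqref{eq:trunc}, $v^{1/2}-s_n\to0$, and (ii) will follow once we show that $S/v^{1/2}\dto N(0,1)$.

\emph{Step 3: the characteristic function.} Let $S_j=n^{-1/2}\sum_kB_{jk}W_k$. If $B_{jk}=0$, then $\cN(j,r)$ and $\cN(k,r)$ are disjoint. Thus $W_j$ is independent of $S-S_j$. It follows that $\Xi(W)=n^{-1/2}\sum_jW_jS_j$ has mean $v$, and that $f(x)=\E e^{\ii xS}$ satisfies
\[
f'(x)=\frac{\ii}{\sqrt n}\sum_j\E\big\{W_je^{\ii xS}\big\}
=\frac{\ii}{\sqrt n}\sum_j\E\big\{W_j(1-e^{-\ii xS_j})e^{\ii xS}\big\}.
\]
Replacing $1-e^{-\ii xS_j}$ by $\ii xS_j$, from which it differs by at most $x^2S_j^2/2$, turns the right side into $-x\,\E\{\Xi(W)e^{\ii xS}\}$. Consequently
\begin{equation}\label{eq:ode}
|f'(x)+vxf(x)|\le|x|\,\{\Var\Xi(W)\}^{1/2}+\frac{Cx^2}{\sqrt n}\sum_j\E S_j^2 .
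\end{equation}
The variance tends to zero by \eqref{eq:var}, applied to $W$. For the last term, use Lemma~\ref{l:cov}, the bound $\sum_jB_{jk}B_{jl}\le(\nu_k\nu_l)^{1/2}$, and the Cauchy--Schwarz inequality:
\[
\frac1{\sqrt n}\sum_j\E S_j^2
\le\frac{C}{n^{3/2}}\sum_{k,l}\rho_{kl}(\nu_k\nu_l)^{1/2}
\le C\Big(\frac1n\sum_{k,l}\rho_{kl}\Big)^{1/2}\Big(\frac1{n^2}\sum_{k,l}\rho_{kl}\nu_k\nu_l\Big)^{1/2}\to0 .
\]
Now integrate the derivative of $e^{vy^2/2}f(y)$ from $0$ to $x$. Since $f(0)=1$, this gives
\[
|f(x)-e^{-vx^2/2}|\le|x|\sup_{|y|\le|x|}|f'(y)+vyf(y)|\to0,
\]
uniformly on bounded sets of $x$. As $v$ is bounded away from zero, $f(x/v^{1/2})\to e^{-x^2/2}$ for every $x$. L\'evy's continuity theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:linear}]
By Assumption~\ref{a:overlap} and the closure properties, $h_i(u)$, $\xi_{Z,i}(u)$ and $V_{Z,i}$ are ANI arrays. The averages $\bar h(u)$ and $\bar\xi(u)$ of the first two have means $1$ and $0$, and variances $O(1/n)$ by Proposition~\ref{p:limit}(i). Hence
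\[
\hat\mu_Z(u)-\mu_Z(u)=\bar\xi(u)/\bar h(u)=\bar\xi(u)+\Op(n^{-1})=\Op(n^{-1/2}).
\]
Subtracting the cases $u=t$ and $u=t'$ gives the expansion of $\hat\tau_Z$, because $\sum_i\E V_{Z,i}=0$. The display also shows that $\max_i|\hat V_{Z,i}-V_{Z,i}|=\Op(n^{-1/2})$. The $V_{Z,i}$ are bounded, so Assumption~\ref{a:hac}(ii) yields
\[
|\hat\sigma_Z^2-\Xi(V_Z)|\le\Op(n^{-1/2})\,\frac1n\sum_i\nu_i=\op(1).
\]
Finally, apply Proposition~\ref{p:limit}(i) to $V_Z$, for which $s_n^2=\sigma_Z^2$ and $\Xi(\E V_Z)=R_Z$.
\end{proof}

\section{Proofs of Theorems~\ref{t:main} and~\ref{t:general}}\label{sec:B}

Since $\E_{i,s}Y_i=\E\{Y_i(D^{(i,s)})\mid D\}$, Jensen's inequality gives $\E|Y_i-\E_{i,s}Y_i|\le\theta_{n,s}$. Thus $Y$ is an ANI array, and for the same reason so is each coordinate of $G$.

\begin{proof}[Proof of Theorem~\ref{t:general}]
With $H$ and $\hat H$ symmetric, write
\[
\sigma^2(\beta)+R(\beta)=a-2L^\top\beta+\beta^\top H\beta,\qquad
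\hat\sigma^2(\beta)=\hat a-2\hat L^\top\beta+\beta^\top\hat H\beta .
\]
The coefficients of a quadratic polynomial are fixed linear combinations of its values at finitely many points. Proposition~\ref{p:linear}, applied to $Y-\phi(G)^\top\beta$ at those points, shows that $\hat a-a$, $\hat L-L$ and $\hat H-H$ are $\op(1)$. Together with the hypothesis on $R(\beta)-R$, it also shows that $L$ and $H$ are bounded. By Assumption~\ref{a:nondeg}, $\tilde\beta=H^{-1}L$ is bounded, $\hat H$ is positive definite with probability tending to one, and $\hat\beta=\hat H^{-1}\hat L=\tilde\beta+\op(1)$. Therefore
\[
\hat\sigma^2(\hat\beta)=\sigma^2(\tilde\beta)+R(\tilde\beta)+(\hat\beta-\tilde\beta)^\top H(\hat\beta-\tilde\beta)+\op(1)
=\sigma^2(\tilde\beta)+R(\tilde\beta)+\op(1).
\]

Each coordinate of $\phi(G)$ has average effect zero, so the vector $\hat\tau_{\phi(G)}$ of their estimated effects is $\Op(n^{-1/2})$ by Proposition~\ref{p:linear}. The array $Z=Y-\phi(G)^\top\tilde\beta$ is an ANI array with $\tau_Z=\tau$ and $\sigma_Z=\sigma(\tilde\beta)$. By linearity and Proposition~\ref{p:linear},
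\begin{align*}
n^{1/2}(\hat\tau_{\ND}-\tau)&=n^{1/2}(\hat\tau_Z-\tau_Z)-(\hat\beta-\tilde\beta)^\top n^{1/2}\hat\tau_{\phi(G)}\\
&=n^{-1/2}\sum_i(V_{Z,i}-\E V_{Z,i})+\op(1).
\end{align*}
Proposition~\ref{p:limit}(ii) and Slutsky's lemma give the normal limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The weight $w_i$ is a bounded function of $T_i$, and $\E w_i^2=1/\pi_i(t)+1/\pi_i(t')\ge2$. Hence the coordinates of $\phi_0(G_i)$ are ANI arrays. Since $\E\{w_i\phi_0(G_i)\}=0$ for every $i$, we have $R(\beta)=R$ and $\tilde\beta=\tilde\beta^{\opt}$. Theorem~\ref{t:general} applies.
\end{proof}

\section{A constructive setting for the printed index}\label{sec:C}

\begin{proof}[Proof of Proposition~\ref{p:index}(i)]
Let $k=\lfloor\log n\rfloor$, with $n$ large. Form a tree by attaching $k^3$ paths of length $k-1$ to a root, and then $k^3$ leaves to the far end of each path. It has $k^6$ leaves, all at depth $k$, and at most $k^4$ other vertices. The network consists of $\lfloor n/k^{10}\rfloor$ copies of this tree, and the remaining $n-o(n)$ units are isolated.

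Let the $D_i$ be fair coins, and put $x_i=2D_i-1$. Take $T_i=D_i$, $(t,t')=(1,0)$ and $K=1$, so that $w_i=2x_i$. Use the Horvitz--Thompson estimator with $b_n=k$, and let $m_n=2k$. For a leaf $i$ with root $o$, set $Y_i=G_i=x_ix_o/(2k)$. For an isolated unit, set $Y_i=0$ and $G_i=1/2$. For all other units, set $Y_i=G_i=0$.

All the $w_iY_i$ and $w_iG_i$ have mean zero. Hence $\tau=R=0$ and $\phi_0(G_i)=G_i$. Moreover,
\[
n^{1/2}\hat\tau(\beta)=(1-\beta)A_1-\beta A_2,\qquad
A_1=\frac{k^5}{\sqrt n}\sum_{o\text{ root}}x_o,\qquad
A_2=\frac1{\sqrt n}\sum_{i\text{ isolated}}x_i .
\]
The variables $A_1$ and $A_2$ are independent, their variances tend to one, and $A_1\dto N(0,1)$. So the coefficients of $\sigma^2(\beta)$ converge to those of $(1-\beta)^2+\beta^2$. This gives Assumption~\ref{a:nondeg} and $\sigma^2(\tilde\beta^{\opt})\to1/2$.

We check the other hypotheses. We have $\theta_{n,s}=\mathbf{1}(s<k)/(2k)\le1/(2s+2)$, so Assumptions~\ref{a:overlap}--\ref{a:ani} hold. Also $\tilde\theta_{n,s}\le1$, and $\tilde\theta_{n,s}=0$ for $s\ge2k$, which gives the last limit in \eqref{eq:old}. Two leaves of a tree with different parents are at distance $2k$. A tree therefore contains at most $k^9+2k^4(k^6+k^4)=O(k^{10})$ ordered pairs at distance less than $2k$, and the printed form of Assumption~\ref{a:hac}(i) follows. Each remaining sum is at most the number of quadruples lying in a single component. This number is $O(nk^{18})=o(n^{3/2})$, so all the remaining conditions hold.

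Now consider $\hat\sigma^2(\beta)$. Before centering by $\hat\tau(\beta)$, its only nonzero terms come from pairs of leaves with a common parent and from isolated units. They contribute $(1-\beta)^2O(k^{-3})$ and $\beta^2\{1+o(1)\}$, respectively. Centering changes the sum by $\Op(k^6n^{-1/2})$. Thus the coefficients of $\hat\sigma^2(\beta)$ converge in probability to those of $\beta^2$, and $\hat\beta=\op(1)$. We conclude that
\[
\frac{n^{1/2}(\hat\tau_{\ND}-\tau)}{\sigma(\tilde\beta^{\opt})}\dto N(0,2),\qquad
\hat\sigma^2(\hat\beta)-\sigma^2(\tilde\beta^{\opt})-R=-\frac12+\op(1).\qedhere
\]
\end{proof}

In this example, two leaves at distance $2k$ have $\Cov(w_iY_i,w_jY_j)=k^{-2}$, although $\tilde\theta_{n,2k}=0$. This is the point at which the printed covariance inequality fails.

\begin{proof}[Proof of Proposition~\ref{p:index}(ii)]
Step~1 of the proof of Proposition~\ref{p:limit} uses \eqref{eq:cov} only for the array itself. It therefore holds with $\tilde\theta$ for the listed arrays, and so does Proposition~\ref{p:linear}. It remains to prove Proposition~\ref{p:limit}(ii) from \eqref{eq:old}, after which Section~\ref{sec:B} applies unchanged.

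Repeat Steps~2 and~3 with $r=\lfloor m_n/2\rfloor$ and with $\mathbf{1}(\ell_{ij}\le m_n)$ in place of $B_{ij}$. Put $a_i=|\cN(i,m_n)|$ and $\lambda_n=n^{-3/2}\sum_ia_i^2$, so that $\lambda_n\to0$. The left side of \eqref{eq:trunc} is at most $Cn\tilde\theta_{n,m_n}$, which tends to zero. Boundedness gives $n^{-1/2}\sum_j\E S_j^2\le C\lambda_n$. The products $W_iW_k$ and $W_jW_l$ are independent unless $\{i,k\}$ and $\{j,l\}$ are within distance $m_n$. According as $\min\{a_i,a_j\}\le\sqrt n$ or not, $a_ia_j$ is at most $\sqrt n(a_i+a_j)$ or at most $a_i^2a_j^2/n$. Hence
\[
\Var\Xi(W)\le\frac{C}{n^2}\sum_{\ell_{ij}\le m_n}a_ia_j\le C(2\lambda_n+\lambda_n^2)\to0 .
\]
Both terms on the right of \eqref{eq:ode} tend to zero, and the proof ends as before.
\end{proof}

\end{document}
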